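# Vectorial Phase Retrieval From the Minimal Number of Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Raz, Dudovich and Nadler proved that four power spectra determine any two spectrally independent signals of length $\tau$. Their scheme needs $8\tau-4$ intensities. We find the exact number needed when the frequencies and the interference coefficients may be chosen freely, but are fixed before the experiment. An explicit set of $6\tau-2$ intensities determines all four spectra of every pair, whereas every smaller set confuses two spectrally independent pairs. If the conjugate reflection of the pair is also accepted as a solution, the minimum is $6\tau-3$. The minimal design uses weights that grow rapidly with $\tau$. We therefore give, for each $\delta>0$, a second design with three spectra, a periodic attenuation mask and $(2+\delta)\tau+O_\delta(1)$ frequencies. It determines the four spectra with a stability constant that depends only on $\delta$, and they can be computed from its data in nearly linear time for fixed $\delta$.

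**Index Terms**—Vectorial phase retrieval, polarimetric measurements, sample complexity, stability, functions of exponential type.

## I. INTRODUCTION AND MAIN RESULTS

A spectrometer records the power spectrum of a signal and discards its spectral phase. For one finitely supported 1-D signal this loss is typically irreversible, since exponentially many signals share the same spectrum. Matters improve when two signals, such as the polarization components of an optical pulse, can be made to interfere.

This is the setting of *vectorial phase retrieval* (VPR), introduced by Raz, Dudovich and Nadler [1]. Their main theorem shows that the spectra
$$|F_1|^2,\quad |F_2|^2,\quad |F_1+F_2|^2,\quad |F_1+\mathbf iF_2|^2 \tag{1}$$
determine the two signals, up to a global phase and a time shift, whenever their $z$-transforms have no common root. For signals of length $\tau$, each spectrum is fixed by $2\tau-1$ samples, which makes $8\tau-4$ intensities in all. We ask how many intensities this guarantee really requires.

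*1) Main Results:* We allow any intensity of the form $|b_1F_1(\omega)+b_2F_2(\omega)|^2$, with coefficients that may vary with the frequency but may not depend on earlier outcomes. Our contributions are the following.

1. *Exact sample complexity:* The conclusion of the uniqueness theorem of [1] holds with $6\tau-2$ suitably chosen intensities, and no choice of fewer intensities suffices. Up to conjugate reflection, the exact number is $6\tau-3$ (Theorem 1).
2. *Stability near the minimal rate:* With a suitable periodic mask, three spectra at $(2+\delta)\tau+O_\delta(1)$ frequencies determine (1) with a Lipschitz constant independent of the signals and of their length (Theorem 2).
3. *Reconstruction:* For that design and fixed $\delta$, a nearly linear time algorithm recovers (1) to within a constant multiple of a given noise bound (Theorem 3).

None of the recovery statements assumes that the signals are generic or random. The constants in the last two depend on $\delta$ and are not explicit.

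*2) Related Works:* Flamant, Usevich, Clausel and Brie [2], [3] described all solutions of the four-spectrum problem. They also corrected the necessity statement of [1], since common roots on the unit circle cause no ambiguity. The uniqueness theory in [2] uses at least four polarizers at each of at least $2\tau-1$ frequencies.

The closest smaller scheme keeps only the first three spectra in (1). See Kim and Hayes [4], Beinert and Plonka [5], and, for an algorithm at higher sampling rates, Leshem, Raz, Jaffe and Nadler [6]. Its $6\tau-3$ intensities cannot distinguish a pair from its conjugate reflection. Even modulo reflection it is exponentially unstable, as shown in Section IV. Theorem 1 proves that its count is optimal, and that the reflection can be removed at the price of exactly one more intensity. Theorem 2 removes both defects at an arbitrarily small increase in the sampling rate.

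Convex methods that take the auto- and cross-correlations as input appear in [7], [8]. Cross-correlations are not intensities, and our question concerns the cost of acquiring them.

For unrestricted measurement vectors in $\mathbb C^M$, about $4M$ intensities are needed to determine all signals [9], [10], and exactly $2M$ to determine almost all of them [11], [12]. Here $M=2\tau$, and our count equals $3M-2$, which is Finkelstein's lower bound for determining all vectors [11]. His theorem does not imply ours, because the ambiguous vectors he constructs may be spectrally dependent pairs, which even (1) fails to separate. We start from his dimension count, and most of our lower bound proof is spent excluding this possibility.

Section II sets up the problem. Sections III–V state the three theorems, and Section VI discusses what remains open. The proofs are in the appendices.

## II. PROBLEM SETUP

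*Notations:* Let $\mathbf i=\sqrt{-1}$ and $\xi=e^{2\pi\mathbf i/3}$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $U,V\in\mathbb C^2$, let $U\wedge V=U_1V_2-U_2V_1$. For functions of $\omega$, $\|\cdot\|_2$ is the $L^2(d\omega/2\pi)$ norm over one period and $\|\cdot\|_\infty$ is the supremum norm.

*1) The Spectral Matrix:* Fix $\tau\ge1$ and put $d=\tau-1$. A pair $f=(f_1,f_2)^T$ of complex signals supported in $\{0,\dots,d\}$ is identified with its Fourier transform $F$. Its spectral matrix is $\Gamma_F$:
$$F(\omega)=\sum_{k=0}^{d}f(k)e^{-\mathbf ik\omega},\qquad \Gamma_F(\omega)=F(\omega)F(\omega)^H .$$
The entries of $\Gamma_F$ are trigonometric polynomials of degree at most $d$, related to (1) by a fixed invertible linear map. For any two pairs,
$$\det(\Gamma_F-\Gamma_G)=-|F\wedge G|^2\le0. \tag{2}$$

*2) Ambiguities:* A global phase or a common time shift leaves $\Gamma_F$ unchanged. The conjugate reflection $f(k)\mapsto\overline{f(d-k)}$ replaces it by $\Gamma_F^T$.

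We call $F$ *spectrally independent* if the two components of $\sum_kf(k)z^k$ have no common root in $\mathbb C\cup\{\infty\}$, where a common root at $\infty$ means $f(d)=0$. This is the notion of [1] with the window fitted to the support. Such a pair is determined by $\Gamma_F$ up to a global phase. More generally, a nonzero pair has this property if and only if all its common roots lie on the unit circle [2, Theorem 2].

*3) Intensity Measurements:* A *measurement* consists of a frequency $\omega$ and a vector $b\in\mathbb C^2\setminus\{0\}$. Its outcome is
$$|b^TF(\omega)|^2=b^T\Gamma_F(\omega)\bar b .$$
A *design* is a finite list of measurements, fixed in advance. No design can reveal more than $\Gamma_F$.

**Minimal VPR Problem:** *Find the smallest design that determines every spectrally independent pair up to a global phase.*

## III. UNIQUENESS FROM THE MINIMAL NUMBER OF INTENSITIES

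Our designs weight the second signal by a known factor $r_j>0$ at frequency $\omega_j$, and record
$$y_{j,l}(F)=|F_1(\omega_j)+r_j\xi^lF_2(\omega_j)|^2,\qquad l=0,1,2. \tag{3}$$
Expanding the square gives the three-phase polarization identity of [13] and its companion:
$$\tfrac13\sum_l\xi^ly_{j,l}=r_j(F_1\overline{F_2})(\omega_j),\qquad
\tfrac13\sum_ly_{j,l}=(|F_1|^2+r_j^2|F_2|^2)(\omega_j). \tag{4}$$

**Definition:** A design is *complete* if any two pairs with the same outcomes have the same spectral matrix at all frequencies.

A complete design thus has exactly the same solutions as the fully sampled spectra (1), for every pair.

**Theorem 1:** Let $\tau\ge1$.

**(a)** Let $\omega_0,\dots,\omega_{2\tau-1}$ be distinct modulo $2\pi$, and set $\Delta=\min_{j\ne k}|\sin\frac{\omega_j-\omega_k}{2}|$. Take $r_j=\rho^j$ with $\rho>(2/\Delta)^{2d}$. Then the $6\tau-2$ intensities
$$y_{j,l}\quad(0\le j\le2\tau-2,\ 0\le l\le2)\qquad\text{and}\qquad y_{2\tau-1,0}$$
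form a complete design.

**(b)** For every design with at most $6\tau-3$ measurements, there are spectrally independent pairs $F,G$ with the same outcomes and $\Gamma_G\ne\Gamma_F$.

**(c)** For every design with at most $6\tau-4$ measurements, there are such pairs with $\Gamma_G\notin\{\Gamma_F,\Gamma_F^T\}$.

Part (a) is proved in Appendix I, and parts (b) and (c) in Appendix II.

*Remarks:*

i) On a grid of $n$ frequencies with $\tau\le n/2$, as in [1], any $2\tau$ grid points may be used. At $\tau=n/2$, this replaces $4n$ intensities by $3n-2$.

ii) Part (c) is sharp. The first three spectra in (1), sampled at $2\tau-1$ frequencies, determine $\Re\Gamma_F$ and hence
$$(\Im\Gamma_{12})^2=\Gamma_{11}\Gamma_{22}-(\Re\Gamma_{12})^2 .$$
A trigonometric polynomial is determined by its square up to sign, so only $\Gamma_F$ and $\Gamma_F^T$ are possible. This is the scheme of [4]–[6].

iii) The saving cannot be obtained by thinning (1). If any one of those four spectra is sampled at fewer than $2\tau-1$ frequencies, the conclusion of (b) holds, however many samples of the other three are taken. See the end of Appendix II.

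## IV. STABILITY IN THE PRESENCE OF NOISE

### A. Three Spectra With a Periodic Mask

The weights in Theorem 1(a) span a range that grows very quickly with $\tau$, and we make no stability claim for them. Slight oversampling permits a fixed periodic sequence of weights. Write $y_j=(y_{j,0},y_{j,1},y_{j,2})$.

**Theorem 2:** For every $\delta>0$ there are a prime $L$ and constants $\rho>1$ and $K$ with the following property. Let $\tau\ge1$, let $n\ge(2+\delta)\tau$ be a multiple of $L$, and use (3) with
$$\omega_j=2\pi j/n,\qquad r_j=\rho^{\,(j^2\bmod L)},\qquad 0\le j<n .$$
Then all pairs $F,G$ of length $\tau$ satisfy
$$\|\Gamma_F-\Gamma_G\|_\infty\le K\max_j|y_j(F)-y_j(G)|, \tag{5}$$
$$\|\Gamma_F-\Gamma_G\|_2\le K\Big(\frac1n\sum_{j=0}^{n-1}|y_j(F)-y_j(G)|^2\Big)^{1/2}. \tag{6}$$

The proof is in Appendix III. By Theorem 1(b), the number $2$ in the sampling condition cannot be lowered.

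The unmasked three-spectrum scheme admits no such bound at any sampling rate, even modulo reflection. We adapt the familiar example of two separated bumps [14]. With $c=\cos\frac\omega2$ and $s=\sin\frac\omega2$, let
$$F^\pm(\omega)=e^{-\mathbf id\omega/2}\big(\cos\tfrac{d\omega}2+\mathbf i(c^d\pm s^d),\ \sin\tfrac{d\omega}2\big)^T .$$
The first three spectra of $F^+$ and $F^-$ differ by at most $4|cs|^d\le2^{2-d}$. On the other hand,
$$\Im(F_1^\pm\overline{F_2^\pm})=(c^d\pm s^d)\sin\tfrac{d\omega}2 ,$$
and both $c^d\sin\frac{d\omega}2$ and $s^d\sin\frac{d\omega}2$ have squared norm at least $\frac12 4^{-d}\big(\binom{2d}{d}-1\big)$. Hence the distance from $\Gamma_{F^-}$ to each of $\Gamma_{F^+}$ and $\Gamma_{F^+}^T$ is at least of order $d^{-1/4}$.

### B. From the Spectral Matrix to the Signals

As in [1], [7], [15], the step from $\Gamma_F$ to $F$ is governed by a spectral gap. Let
$$\gamma=\min\{\|F\wedge Y\|_2:\ Y\text{ a pair of length }\tau,\ Y\perp F,\ \|Y\|_2=1\}.$$
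This is a singular value of the Sylvester matrix of $F$, and it is positive when $F$ is spectrally independent. If moreover $\|F\|_2=1$, then every pair $G$ satisfies
$$\min_\theta\|G-e^{\mathbf i\theta}F\|_2\le(1+\gamma^{-1})\,\varepsilon,\qquad \varepsilon=\|\Gamma_F-\Gamma_G\|_2. \tag{7}$$

To see this, adjust the phase so that $G=\alpha F+Y$ with $\alpha\ge0$ and $Y\perp F$. The pointwise identity
$$|\Gamma_F-\Gamma_G|^2=(|F|^2-|G|^2)^2+2|F\wedge G|^2$$
gives $\sqrt2\gamma\|Y\|_2\le\varepsilon$ and $\big|\|G\|_2-1\big|\le\varepsilon$. Since $G$ is within $\sqrt2\|Y\|_2$ of $\|G\|_2F$, (7) follows.

By (6), the three masked spectra therefore give the same error bound (7) as the full spectral matrix, up to the factor $K$.

## V. A RECONSTRUCTION ALGORITHM

**Theorem 3:** Fix $\delta>0$ and use the design of Theorem 2. Suppose we are given $\nu>0$ and data $\tilde y_j$ with $|\tilde y_j-y_j(F)|\le\nu$ for all $j$. Let $M=\max_j|\tilde y_j|$. Then a Hermitian matrix trigonometric polynomial $\hat\Gamma$ of degree less than $n/2$ satisfying
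$$\|\hat\Gamma-\Gamma_F\|_\infty\le K'\nu$$
can be computed in $O\big(n\log n\cdot\log(2+M/\nu)\big)$ operations on real numbers. The constant $K'$, the implied constant, and a finite table used by the algorithm depend only on $\delta$.

Each round of the algorithm halves the error bound. It searches the table for a local correction near each frequency, and then merges the corrections by a low-pass filter. Appendix IV gives the details.

The signals are then obtained by the cross-relation method of [15]. Averaging $Y^H((\operatorname{tr}\Gamma_F)I-\Gamma_F)Y$ over $\omega$ gives the quadratic form $\|F\wedge Y\|_2^2$ on $\mathbb C^{2\tau}$. For spectrally independent $F$, its kernel is $\mathbb CF$ and its next eigenvalue is $\gamma^2$. Substituting $\hat\Gamma$ perturbs its matrix by at most $K'\nu$ in operator norm. A unit eigenvector for the smallest perturbed eigenvalue thus lies within $2K'\nu/\gamma^2$ of $\mathbb CF$. The cost of this eigenvector computation is not included in Theorem 3.

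## VI. SUMMARY AND DISCUSSION

Recovering all spectrally independent pairs of length $\tau$ takes exactly $6\tau-2$ nonadaptive intensities. The fourth spectrum is dispensable because of the sign constraint (2), which frequency-dependent weights turn into a uniqueness statement. At any fixed rate above six intensities per time sample, the spectral matrix of long signals can also be recovered stably and efficiently.

Two questions remain. The constants in Theorems 2 and 3 come from a compactness argument, and the mask and the table may be very large, so a practical version requires quantitative bounds. We also do not know whether some design with exactly $6\tau-2$ intensities has a condition number polynomial in $\tau$.

## APPENDIX I
## PROOF OF THEOREM 1(a)

*Binary Forms:* Let $\mathcal P_k$ be the space of complex homogeneous polynomials of degree $k$ in two variables $(c,s)$, with $\mathcal P_{-1}=\{0\}$. A bar denotes conjugation of coefficients. We identify the frequency $\omega$ with the real point $t=(\cos\frac\omega2,\sin\frac\omega2)$ of the projective line $\mathbb P^1(\mathbb C)$. At this point,
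$$e^{\mathbf id\omega/2}F(\omega)=\sum_kf(k)(c+\mathbf is)^{d-k}(c-\mathbf is)^k .$$
The unimodular factor affects no intensity, so pairs correspond to elements of $\mathcal P_d^2$. We say that a vector of forms *vanishes* at a point if both of its components do. The spectrally independent pairs are those that vanish nowhere on $\mathbb P^1(\mathbb C)$.

*Proof of Theorem 1(a):* Suppose $F$ and $G$ have the same outcomes. Let $H=\Gamma_F-\Gamma_G$, and let $t_j$ be the point corresponding to $\omega_j$. By (4), $H_{12}\in\mathcal P_{2d}$ vanishes at $2d+1$ points, so $H_{12}=0$.

Put $a=H_{11}$ and $e=-H_{22}$, which are real forms of degree $2d$. By (2), (4) and the last measurement,
$$ae\ge0\ \text{ at all real points},\qquad a(t_j)=r_j^2e(t_j)\quad(0\le j\le2d+1).$$
If one of $a,e$ is zero, the other has $2d+2$ roots and is zero too, so $H=0$. Suppose that neither is zero.

We use the chordal metric $\chi(t,\zeta)=|t\wedge\zeta|/(|t||\zeta|)\le1$, in which the $t_j$ are $\Delta$-separated. Call $t_j$ *clean* if every root of $ae$ is at distance at least $\Delta/2$ from it. Since $ae\ge0$, its real roots have even multiplicity, and its $4d$ roots split into $2d$ pairs $\{\zeta,\bar\zeta\}$. The two members of a pair are equidistant from any real point, so each pair prevents at most one $t_j$ from being clean. There are thus two clean points $t_j,t_k$ with $j<k$.

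For a unit vector $t$, $|a(t)|$ is a constant times the product of $\chi(t,\zeta)$ over the roots $\zeta$ of $a$, and likewise for $e$. At clean points all these factors lie in $[\Delta/2,1]$. Consequently
$$\rho^2\le\frac{r_k^2}{r_j^2}=\Big|\frac{a(t_k)\,e(t_j)}{a(t_j)\,e(t_k)}\Big|\le(2/\Delta)^{4d},$$
contrary to the choice of $\rho$. ∎

## APPENDIX II
## PROOF OF THEOREM 1(b) AND (c)

For $U\in\mathcal P_p^2$ and $V\in\mathcal P_q^2$, define
$$H(U,V)=U\bar V^T+V\bar U^T .$$
Call this matrix *invisible* if every measurement $(t,b)$ of the design satisfies
$$b^TH(U,V)(t)\,\bar b=2\Re\big[b^TU(t)\,\overline{b^TV(t)}\big]=0 .$$
For fixed $U$, each measurement imposes at most one real linear equation on $V$. It imposes none if it *annihilates* $U$, that is, if $b^TU(t)=0$.

We treat both parts together. Call $H$ *nontrivial* if $H\ne0$ in part (b), and if $H+H^T\ne0$ in part (c). Multiplication by a nonzero real form preserves this property.

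**Lemma 1:** Let $p\ge0$ and $q\in\{p,p+1\}$. Consider a design with at most $3(p+q)+3$ measurements in part (b), or at most $3(p+q)+2$ in part (c). If $p\ge1$, assume that no frequency carries more than two measurements. Then $H(U,V)$ is invisible and nontrivial for some $U\in\mathcal P_p^2$ and $V\in\mathcal P_q^2$.

*Proof:* By adding measurements at new distinct frequencies, we may assume that the size equals the stated bound. Choose a maximal set $I$ of measurements that have distinct frequencies and whose functionals $U\mapsto b^TU(t)$ are linearly independent on $\mathcal P_{p-1}^2$. This space has dimension $2p$, so $|I|\le2p$. Call a measurement *fresh* if its frequency is not used by $I$.

*Case 1: $|I|<2p$.* Some nonzero $U_0\in\mathcal P_{p-1}^2$ is annihilated by $I$. By maximality, every fresh measurement annihilates it too. Let $U$ be $U_0$ times a nonzero linear form. At most $2p-1$ measurements fail to annihilate $U$.

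The $V$ with $H(U,V)$ invisible therefore form a real subspace of dimension at least $4q+4-(2p-1)>2q+2$. This is more than half the real dimension of $\mathcal P_q^2$, so the subspace contains both $V$ and $\mathbf iV$ for some $V\ne0$. The matrix $S=U\bar V^T+\bar VU^T$ is nonzero. For these two choices, $H+H^T$ equals $S+\bar S$ and $-\mathbf i(S-\bar S)$, respectively. One of them is nonzero, which settles both parts.

*Case 2: $|I|=2p$.* Let $t_1,\dots,t_{2p}$ be the frequencies of $I$, and let $E\subset\mathcal P_p^2$ be the subspace annihilated by $I$. Then $\dim E\ge2$.

A nonzero element of $E$ cannot vanish at a point $t\notin\{t_i\}$, since dividing out the corresponding linear factor would give a nonzero element of $\mathcal P_{p-1}^2$ annihilated by $I$. Hence $\dim E=2$, and evaluation at any such $t$ is an isomorphism $E\to\mathbb C^2$.

The determinant of a basis of $E$ is thus a nonzero form of degree $2p$. It vanishes at every $t_i$, so these zeros are simple. It follows that for each $i$, exactly one complex line in $E$ vanishes at $t_i$. Also, each fresh measurement annihilates exactly one line in $E$. We now choose $U$.

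*For part (b),* there are at least $6p+3-4p>2p$ fresh measurements. Some line $\mathbb CU_0\subset E$ is therefore annihilated by $\alpha$ fresh measurements and vanishes at $\beta$ of the $t_i$, with $\alpha>\beta$. Write $U_0=u_0R$, with $u_0\in\mathcal P_k$ and $R$ nowhere vanishing. At least $2p-\beta+\alpha\ge2p+1$ measurements annihilate $U_0$ at points where $u_0\ne0$, so they annihilate $R$. Put $U=(c+\mathbf is)^kR$.

*For part (c),* fix a real point $t_*\notin\{t_i\}$. Choose $U\in E$ outside the finitely many lines that vanish somewhere, and such that $U(t_*)$ is not a multiple of a real vector. It is annihilated by $2p$ measurements.

In both parts, at most $p+3q+2$ measurements fail to annihilate $U$. The $V$ with $H(U,V)$ invisible thus form a real space of dimension at least $q-p+2$. Also in both parts, $U=uR$ with $R$ nowhere vanishing and $u$ coprime to $\bar u$. In part (c) we take $u=1$.

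Suppose $H(U,V)=0$. Then $U\wedge V=0$, so $V=vR$ for a form $v$ with $u\bar v+\bar uv=0$. Coprimality gives $u\mid v$, and so $V=\mathbf iwU$ for a real form $w$ of degree $q-p$. These $V$ fill only $q-p+1$ real dimensions. Hence some invisible $H=H(U,V)$ is nonzero.

It remains to exclude $H+H^T=0$ in part (c). In that event $H=h\begin{pmatrix}0&\mathbf i\\-\mathbf i&0\end{pmatrix}$ with $h$ a nonzero real form. At any real $t$, the vector $b=(U_2(t),-U_1(t))^T$ satisfies $b^TU(t)=0$, and hence $b^TH(t)\bar b=0$. This gives $h\,\Im(U_1\overline{U_2})=0$ identically, contradicting the choice of $U(t_*)$. ∎

The next lemma removes common roots from an ambiguous example.

**Lemma 2:** For any design, suppose $H(U,V)$ is invisible and nontrivial for some $U,V\in\mathcal P_d^2$. Then there are spectrally independent pairs $F,G$ with the same outcomes and $\Gamma_F-\Gamma_G$ nontrivial.

*Proof:* We first arrange that $U\wedge V\ne0$. If $U\wedge V=0$, then $U$ and $V$ are multiples, by scalar forms, of a nowhere vanishing $R\in\mathcal P_m^2$. Thus $H(U,V)=gR\bar R^T$ for a nonzero real form $g$ of degree $2(d-m)$. Invisibility says that $g(t)\,b^TR(t)=0$ for every measurement.

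Factor $g=g_1\bar g_2$ with $g_1,g_2\in\mathcal P_{d-m}$. For every $Y\in\mathcal P_m^2$, the matrix $H(g_1R,g_2Y)=gH(R,Y)$ is invisible. Choose $Y$ with $R\wedge Y\ne0$. Replacing $Y$ by $Y+R$ if necessary, we may assume that $H(R,Y)$ has nonzero trace and so is nontrivial. Now replace $(U,V)$ by $(g_1R,g_2Y)$.

Next let $h\in\mathcal P_k$ be the greatest common divisor of the four components, and write $U=hU_0$ and $V=hV_0$. Then $U_0$ and $V_0$ never vanish at the same point, and $H(U,V)=h\bar h\,H(U_0,V_0)$. Choose a nonzero real $u\in\mathcal P_k$ that vanishes at all real zeros of $h$.

Adding $\mathbf i\lambda U_0$ to $V_0$, with $\lambda$ real, changes neither $H(U_0,V_0)$ nor $U_0\wedge V_0$. At each point, at most one $\lambda$ makes the sum vanish. We may therefore assume that $V_0$ vanishes at no zero of $u$. Choose a nonzero real $v\in\mathcal P_k$ whose zeros avoid those of $u$ and the points where $U_0$ vanishes. Set
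$$U'=uU_0,\qquad V'=vV_0 .$$
Then $H(U',V')=uv\,H(U_0,V_0)$ is invisible and nontrivial. Moreover $U'\wedge V'\ne0$, and $U',V'$ never vanish at the same point.

A combination $U'+\lambda V'$ can vanish only at the finitely many zeros of $U'\wedge V'$, and at each of them for at most one $\lambda$. So for some real $\lambda\ne0$, both $F=U'+\lambda V'$ and $G=U'-\lambda V'$ vanish nowhere. Finally, $\Gamma_F-\Gamma_G=2\lambda H(U',V')$. ∎

*Proof of Theorem 1(b) and (c):* Call a frequency *heavy* if it carries at least three measurements. Let $k$ be the smaller of $2d$ and the number of heavy frequencies. Set aside all measurements at $k$ heavy frequencies, and write $2d-k=p+q$ with $q\in\{p,p+1\}$.

At most $3(p+q)+3$ measurements remain in part (b), and at most $3(p+q)+2$ in part (c). Either $p=q=0$, or no heavy frequency remains. Lemma 1 thus supplies $U,V$ for the remaining measurements.

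Since $(d-p)+(d-q)=k$, there are nonzero real forms $g_1\in\mathcal P_{d-p}$ and $g_2\in\mathcal P_{d-q}$ whose product vanishes at the frequencies set aside. Then
$$H(g_1U,g_2V)=g_1g_2H(U,V)$$
is nontrivial and invisible to the whole design. Lemma 2 gives the pairs $F,G$. In part (c), either of $\Gamma_G=\Gamma_F$ and $\Gamma_G=\Gamma_F^T$ would make $\Gamma_F-\Gamma_G$ antisymmetric, which nontriviality excludes. ∎

*Proof of Remark iii):* Apply Lemma 1 with $p=q=0$ to the three vectors $b$ of the other spectra. Multiply the resulting constant vectors $U,V$ by nonzero real forms of degree $d$ whose product vanishes at the at most $2d$ frequencies of the undersampled spectrum. Then apply Lemma 2. ∎

## APPENDIX III
## PROOF OF THEOREM 2

We follow Beurling's method of weak limits [16], which derives a sampling inequality from uniqueness for bounded bandlimited functions. The mask is the parabola that Erdős used to construct lattice points with no three on a line [17].

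Set
$$\sigma_0=\frac{2\pi}{2+\delta},\qquad\sigma=\frac{\sigma_0+\pi}2,\qquad\eta=1-\frac\sigma\pi>0 .$$
Fix a prime $L\ge4/\eta$. For $j\in\mathbb Z$, let $\varphi(j)\in\{0,\dots,L-1\}$ be the residue of $j^2$, and let $r_j=\rho^{\varphi(j)}$.

Let $B_\kappa$ denote the entire functions of exponential type at most $\kappa$ that are bounded on $\mathbb R$. They satisfy $|h(z)|\le\|h\|_\infty e^{\kappa|\Im z|}$ [18]. By Montel's theorem, closed balls of $B_\kappa$ are compact under locally uniform convergence.

Let $N_h(R)$ count the zeros of a nonzero $h\in B_\kappa$ in $|z|\le R$, with multiplicity. Jensen's formula gives $\int_1^RN_h(t)\,dt/t\le2\kappa R/\pi+O(1)$. For $\kappa\le2\pi$ it follows that
$$\liminf_{R\to\infty}\frac{N_h(R)}R\le\frac{2\kappa}\pi,\qquad N_h(R)\le11R\ \text{ for all large }R. \tag{8}$$
The second bound comes from integrating over $[R,\mathrm eR]$. The first shows that a function in $B_\sigma$ that vanishes on $\mathbb Z$ is zero.

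**Lemma 3:** There is a $\rho>1$, depending only on $\delta$, with the following property. If $a,e\in B_\sigma$ are real on $\mathbb R$, $ae\ge0$ on $\mathbb R$, and $a(j)=r_j^2e(j)$ for all $j\in\mathbb Z$, then $a=e=0$.

*Proof:* If one function is zero, so is the other. Suppose that neither is. Call an integer *clean* if the open disc of radius $1/2$ about it contains no zero of $ae$. These discs are disjoint. A disc that contains a zero contains at least two, because nonreal zeros come in conjugate pairs and real zeros have even order.

Apply (8) to $ae\in B_{2\sigma}$. Along a sequence $R\to\infty$, the interval $[-R+1,R-1]$ contains at least
$$2R-\tfrac12N_{ae}(R)-O(1)\ge(2\eta-o(1))R$$
clean integers. Consider the triples $j_1<j_2<j_3$ of successive clean integers in it. Their spans $j_3-j_1$ add up to at most $4R$, so at most $4R/L\le\eta R$ of them have span $L$ or more. At least $(\eta-o(1))R$ triples are therefore *short*, meaning $j_3-j_1<L$.

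For a short triple, define
$$Dh=(j_3-j_2)h(j_1)-(j_3-j_1)h(j_2)+(j_2-j_1)h(j_3).$$
This functional vanishes on affine functions. The integer $D\varphi$ is congruent to $(j_2-j_1)(j_3-j_2)(j_3-j_1)$ modulo $L$, so it is nonzero. Hence
$$\big|D\log|a/e|\big|=2|D\varphi|\log\rho\ge2\log\rho. \tag{9}$$

Let $\zeta$ be a zero of $ae$, and put $h_\zeta(x)=\log|x-\zeta|$. If $|j_1-\zeta|\ge2L$, then $|h_\zeta''|\le4|j_1-\zeta|^{-2}$ on $[j_1,j_3]$. Otherwise the three distances $|j_i-\zeta|$ lie in $[1/2,3L]$. In both cases,
$$|Dh_\zeta|\le\frac{C_L}{1+|j_1-\zeta|^2},$$
where $C_L$ depends only on $L$.

In the Hadamard factorizations of $a$ and $e$, the exponential factors contribute only affine terms to $\log|a/e|$ on $\mathbb R$. Thus $D\log|a/e|=\sum_\zeta\pm Dh_\zeta$, with zeros counted by multiplicity. Summing (9) over the short triples gives
$$2(\eta-o(1))R\log\rho\le C_L\sum_\zeta\sum_{|j|\le R}\frac1{1+|j-\zeta|^2}.$$

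The inner sum is always less than $5$. By (8), the zeros with $|\zeta|\le2R$ contribute at most $110R$ to the double sum. The remaining zeros contribute at most $4(2R+1)\sum_{|\zeta|>2R}|\zeta|^{-2}=O(1)$, again by (8). Letting $R\to\infty$ yields $\eta\log\rho\le55C_L$. Any $\rho>\exp(55C_L/\eta)$ therefore proves the lemma. ∎

Fix such a $\rho$. Let $\mathcal B$ consist of the $2\times2$ matrix functions with entries in $B_\sigma$ that are Hermitian on $\mathbb R$. Let $\mathcal K$ be the closed cone of Hermitian matrices with nonpositive determinant. For $H\in\mathcal B$, define
$$m_j(H)=\big(b_{j,l}^TH(j)\,\bar b_{j,l}\big)_{l=0,1,2},\qquad b_{j,l}=(1,r_j\xi^l)^T .$$

**Lemma 4:** For each $\theta>0$ there is an integer $T\ge1$, depending only on $\theta$ and $\delta$, with the following property. Suppose that $j\in\mathbb Z$, $H\in\mathcal B$, $\|H\|_\infty\le2$, and

- $\operatorname{dist}(H(x),\mathcal K)\le1/T$ for all $x\in T^{-1}\mathbb Z$ with $|x-j|\le T$;
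- $|m_k(H)|\le1/T$ for all integers $k$ with $|k-j|\le T$.

Then $|H(x)|\le\theta$ for all $x\in[j-1,j+1]$.

*Proof:* Otherwise there is a counterexample for every $T$. Translating by multiples of $L$, we may assume $0\le j<L$. A subsequence converges locally uniformly to a nonzero $H\in\mathcal B$ with $\det H\le0$ on $\mathbb R$ and $m_k(H)=0$ for all $k\in\mathbb Z$.

The identities (4) are linear in the spectral matrix and hold for any Hermitian matrix. They show that $H_{12}$ vanishes on $\mathbb Z$, hence identically, and that $a=H_{11}$ and $e=-H_{22}$ satisfy the hypotheses of Lemma 3. Thus $H=0$, a contradiction. ∎

*Proof of Theorem 2:* Take $T$ from Lemma 4 with $\theta=1$. Let $H\in\mathcal B$ take values in $\mathcal K$ on $\mathbb R$. If $\|H\|_\infty=2$, the lemma forces $|m_k(H)|>1/T$ for some $k$. By homogeneity,
$$\|H\|_\infty\le2T\sup_k|m_k(H)|. \tag{10}$$

Now regard $H=\Gamma_F-\Gamma_G$ as a function of $x=n\omega/2\pi$. It has period $n$ and type at most $2\pi d/n\le\sigma_0$, and by (2) it takes values in $\mathcal K$. Since $L$ divides $n$, the sequence $m_k(H)$ is the periodic extension of $y_k(F)-y_k(G)$. So (10) gives (5).

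For (6), let $\beta=\sigma-\sigma_0$ and $g(x)=\sin(\beta x)/(\beta x)$. For real $x_0$, the function $g(\cdot-x_0)H$ belongs to $\mathcal B$ and takes values in $\mathcal K$. Applying (10) to it gives
$$|H(x_0)|^2\le4T^2\sum_{k\in\mathbb Z}g(k-x_0)^2|m_k(H)|^2 .$$
Average over $x_0\in[0,n]$, using periodicity and $\int_{\mathbb R}g^2=\pi/\beta$. This proves (6), and $K=2T\sqrt{\pi/\beta}$ serves for both bounds. ∎

## APPENDIX IV
## PROOF OF THEOREM 3

We keep the variable $x=n\omega/2\pi$, write $\Gamma=\Gamma_F$, and extend the data periodically.

*Constants:* Let $\psi$ be the real kernel whose Fourier transform is the even trapezoid equal to $1$ on $[-\sigma_0,\sigma_0]$ and to $0$ outside $[-\sigma,\sigma]$. It decays like $x^{-2}$, so
$$\Lambda=\sup_x\sum_{j\in\mathbb Z}|\psi(x-j)|<\infty .$$
Since $\sigma<\pi$, Poisson summation gives $\Gamma(x)=\sum_j\Gamma(j)\psi(x-j)$.

Take $T$ from Lemma 4 with $\theta=1/(2\Lambda)$. Choose $A\ge1$ such that $|m_k(H)|\le A|H(k)|$ for all $k$ and $H$, and set $\mu=1/(3AT)$. By compactness, the unit ball of $\mathcal B$ has a finite subset $\mathcal N$ that approximates each of its elements to within $\mu$, uniformly on $[-T,T]$. The table lists the values of the members of $\mathcal N$ on $T^{-1}\mathbb Z\cap[-T,T]$. All these objects depend only on $\delta$.

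Let $\mathcal R=\{vv^H:v\in\mathbb C^2\}$. By (2), $\mathcal R-\mathcal R\subset\mathcal K$.

*One Round:* Suppose we have an $n$-periodic $\hat\Gamma\in\mathcal B$ with $\|\hat\Gamma-\Gamma\|_\infty\le\varepsilon$, where $\varepsilon\ge3T\nu$. For each $j=0,\dots,n-1$, search for $S\in\mathcal N$ such that $X=\hat\Gamma+\varepsilon S(\cdot-j)$ satisfies
$$\begin{aligned}\operatorname{dist}(X(x),\mathcal R)&\le\mu\varepsilon&&(x\in T^{-1}\mathbb Z,\ |x-j|\le T),\\ |m_k(X)-\tilde y_k|&\le2A\mu\varepsilon&&(k\in\mathbb Z,\ |k-j|\le T).\end{aligned} \tag{11}$$

The search succeeds. Indeed, the member of $\mathcal N$ that approximates $(\Gamma-\hat\Gamma)(j+\cdot)/\varepsilon$ gives $|X-\Gamma|\le\mu\varepsilon$ on $[j-T,j+T]$, and $\nu\le A\mu\varepsilon$.

Conversely, let $X$ be any candidate that satisfies (11), and put $H=(X-\Gamma)/\varepsilon$. Then $\|H\|_\infty\le2$. At the tested points, $H$ is within $\mu\le1/T$ of $\mathcal K$, and $|m_k(H)|\le3A\mu=1/T$. By Lemma 4, the matrix $X_j=X(j)$ satisfies
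$$|X_j-\Gamma(j)|\le\frac{\varepsilon}{2\Lambda}.$$

Extend $X_j$ periodically and replace $\hat\Gamma$ by $\sum_jX_j\psi(\cdot-j)$. The new estimate is $n$-periodic, lies in $\mathcal B$, and is within $\varepsilon/2$ of $\Gamma$. As a trigonometric polynomial in $\omega$, it has degree at most $\sigma n/2\pi<n/2$.

*Iteration and Cost:* Start with $\hat\Gamma=0$ and $\varepsilon=K(M+\nu)$, which is a valid error bound by (5) with $G=0$. Perform rounds, halving $\varepsilon$ each time, until $\varepsilon<3T\nu$. This takes $O(\log(2+M/\nu))$ rounds and gives $K'=3T$.

Each round makes $n$ searches of bounded size, and the distance to $\mathcal R$ is read off from the eigenvalues of a $2\times2$ matrix. The filtering step and the evaluation of the new estimate on $T^{-1}\mathbb Z$ use fast Fourier transforms of lengths $n$ and $nT$. A round therefore costs $O(n\log n)$ operations. ∎

## REFERENCES

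[1] O. Raz, N. Dudovich, and B. Nadler, "Vectorial phase retrieval of 1-D signals," *IEEE Trans. Signal Process.*, vol. 61, no. 7, pp. 1632–1643, 2013.

[2] J. Flamant, K. Usevich, M. Clausel, and D. Brie, "Polarimetric phase retrieval: Uniqueness and algorithms," arXiv:2206.12868, 2022.

[3] K. Usevich, J. Flamant, M. Clausel, and D. Brie, "On factorization of rank-one auto-correlation matrix polynomials," arXiv:2308.15106, 2023.

[4] W. Kim and M. H. Hayes, "Phase retrieval using a window function," *IEEE Trans. Signal Process.*, vol. 41, no. 3, 1993.

[5] R. Beinert and G. Plonka, "Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes," *J. Fourier Anal. Appl.*, vol. 21, pp. 1169–1198, 2015.

[6] B. Leshem, O. Raz, A. Jaffe, and B. Nadler, "The discrete sign problem: Uniqueness, recovery algorithms and phase retrieval applications," arXiv:1604.06933, 2016.

[7] K. Jaganathan and B. Hassibi, "Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation," *IEEE Trans. Signal Process.*, vol. 67, no. 11, pp. 2937–2946, 2019.

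[8] P. Walk, P. Jung, G. E. Pfander, and B. Hassibi, "Blind deconvolution with additional autocorrelations via convex programs," arXiv:1701.04890, 2017.

[9] T. Heinosaari, L. Mazzarella, and M. M. Wolf, "Quantum tomography under prior information," *Commun. Math. Phys.*, vol. 318, pp. 355–374, 2013.

[10] A. Conca, D. Edidin, M. Hering, and C. Vinzant, "An algebraic characterization of injectivity in phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 38, pp. 346–356, 2015.

[11] J. Finkelstein, "On PSI-complete and PSIR-complete measurements," arXiv:quant-ph/0407078, 2004.

[12] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003, 2026.

[13] B. Alexeev, A. S. Bandeira, M. Fickus, and D. G. Mixon, "Phase retrieval with polarization," *SIAM J. Imaging Sci.*, vol. 7, pp. 35–66, 2014.

[14] R. Alaifari, I. Daubechies, P. Grohs, and R. Yin, "Stable phase retrieval in infinite dimensions," arXiv:1609.00034, 2016.

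[15] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, pp. 2982–2993, 1995.

[16] A. Beurling, "Balayage of Fourier–Stieltjes transforms," in *The Collected Works of Arne Beurling*, vol. 2. Boston: Birkhäuser, 1989.

[17] K. F. Roth, "On a problem of Heilbronn," *J. London Math. Soc.*, vol. 26, pp. 198–204, 1951.

[18] R. P. Boas, *Entire Functions*. New York: Academic Press, 1954.
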